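# A short derivation of the limit laws of a test for separability of random surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Separability makes the covariance of a random surface much cheaper to estimate and to store. Bagchi and Dette (2020) test this assumption with an empirical minimum distance, whose limit distribution they determine under the null hypothesis and under fixed alternatives. In this paper we obtain both limit theorems, under the same fourth moment condition and with the same explicit formulas, from one exact identity. The statistic is a residual sum of squares. It is therefore unchanged when the empirical covariance is replaced by its image under a fixed linear map, which under the null hypothesis sends the true covariance to zero. The null distribution then follows by continuity, without derivatives, remainder terms or the delta method. The distribution under the alternative follows by expanding one square.

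## 1 Introduction

Observations indexed by both space and time are common in geostatistics, imaging and acoustics. Their covariance is a function of four arguments and is often too large to be handled without further structure. A standard remedy is the separable model
$$c(s,t,s',t')=c_1(s,s')\,c_2(t,t') \tag{1.1}$$
[see Genton (2007)]. Since (1.1) excludes space-time interaction, it should be checked before it is used.

For functional data, Constantinou et al. (2017) studied likelihood ratio and distance based tests. Aston et al. (2017) compared projections of the empirical covariance with those of a partial trace approximation. Bagchi and Dette (2020) avoided projections by estimating a Hilbert–Schmidt distance that vanishes precisely under separability. Their main results, Theorems 3.1 and 3.2, give the limit law of the estimator under the null hypothesis and under the alternative. For the first they expand a quartic polynomial in the empirical covariance, show that its constant and linear terms cancel, and regroup its quadratic term. For the second they use a three-dimensional delta method and collect a variance consisting of ten terms.

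Later work on this measure also proceeds by linearization. Dette et al. (2022) treated dependent data with a non-separable covariance. Dette et al. (2025, Theorem 2.2 and Lemma 3.5), working in the supremum norm, showed that the underlying separable approximation is Fréchet differentiable and applied the functional delta method. Carried over to the Hilbert–Schmidt norm, this is the shortest earlier route to the null distribution that we know, and we compare with it in Remark 3.1. Recently, Bai et al. (2026) obtained a matrix version of the same null limit for stationary random fields.

In this paper we show that no differentiation is needed. We use the textbook fact that least squares residuals do not change when an element of the regression space is subtracted from the response. This is the usual first step in the analysis of residual based tests, such as that of Sargan (1958). Separability is a rank-one condition [see Van Loan and Pitsianis (1993)], and the plug-in principle of Al-Sadoon (2017) for rank tests is close in spirit. Our contribution is the observation that, for the present statistic, the subtracted element can be chosen *linear* in the empirical covariance.

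Section 2 constructs the measure of separability and records its invariance property. Section 3 contains the two limit theorems and their proofs. Appendix A derives the standard central limit theorem for the empirical covariance from the one for independent sums in a Hilbert space. Our theorems carry the same numbers as their counterparts in Bagchi and Dette (2020), and no result of that paper is used.

## 2 Hilbert–Schmidt operators and the distance from separability

Let $H_1,H_2$ be real separable Hilbert spaces and $H=H_1\otimes H_2$. We write $S_2(H)$ for the space of Hilbert–Schmidt operators on $H$. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert–Schmidt inner product and norm, and $f\otimes_o g$ is the operator $h\mapsto\langle h,g\rangle f$.

For $U\in S_2(H_1)$ and $V\in S_2(H_2)$, the operator $U\tilde\otimes V$ maps $x\otimes y$ to $Ux\otimes Vy$. Summation over a product basis of $H$ gives
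$$\langle U\tilde\otimes V,\,U'\tilde\otimes V'\rangle=\langle U,U'\rangle\langle V,V'\rangle . \tag{2.1}$$
Hence $|\langle K,U\tilde\otimes V\rangle|\le\|K\|\|U\|\|V\|$ for $K\in S_2(H)$. By the Riesz representation theorem, the relations
$$\langle T_1(K,U),V\rangle=\langle K,U\tilde\otimes V\rangle=\langle U,T_2(K,V)\rangle \tag{2.2}$$
define bounded bilinear maps $T_1$ and $T_2$, with values in $S_2(H_2)$ and $S_2(H_1)$ respectively. By (2.1),
$$T_1(U'\tilde\otimes V',U)=\langle U',U\rangle V',\qquad T_2(U'\tilde\otimes V',V)=\langle V',V\rangle U' . \tag{2.3}$$
Bagchi and Dette (2020) take (2.3) as the definition. The two definitions agree, because the products of matrix units form an orthonormal basis of $S_2(H)$.

### 2.1 The measure as a residual sum of squares

For $K\in S_2(H)$ and $0\ne U\in S_2(H_1)$ put
$$d(K,U)=\|K\|^2-\frac{\|T_1(K,U)\|^2}{\|U\|^2}. \tag{2.4}$$
This function is continuous on $\{U\neq0\}$ and satisfies $d(\lambda K,U)=\lambda^2d(K,U)$.

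**Theorem 2.1.** *We have*
$$d(K,U)=\min_{V\in S_2(H_2)}\|K-U\tilde\otimes V\|^2,$$
*and the unique minimizer is $T_1(K,U)/\|U\|^2$. In particular, $d(K,U)=0$ if and only if $K=U\tilde\otimes V$ for some $V$. Moreover,*
$$d(K-U\tilde\otimes W,\,U)=d(K,U)\qquad\text{for all }W\in S_2(H_2). \tag{2.5}$$

*Proof.* By (2.1) and (2.2),
$$
\begin{aligned}
\|K-U\tilde\otimes V\|^2&=\|K\|^2-2\langle T_1(K,U),V\rangle+\|U\|^2\|V\|^2\\
&=d(K,U)+\|U\|^2\,\Big\|V-\frac{T_1(K,U)}{\|U\|^2}\Big\|^2 .
\end{aligned}
$$
This identifies the minimum and the minimizer. Replacing $V$ by $V+W$ does not change the minimum, which is (2.5). $\square$

Now let $X$ be a random element of $H$ with $\mathbb E\|X\|^4<\infty$ and covariance operator $C=\mathbb E[(X-\mathbb EX)\otimes_o(X-\mathbb EX)]$. The hypothesis of interest is
$$H_0:\ C=C_1\tilde\otimes C_2\quad\text{for some }C_1\in S_2(H_1),\ C_2\in S_2(H_2).$$
Fix $\Delta\in S_2(H_2)$ and define
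$$U_0=T_2(C,\Delta),\qquad V_0=\frac{T_1(C,U_0)}{\|U_0\|^2},\qquad D_0=d(C,U_0). \tag{2.6}$$
We assume throughout that $U_0\ne0$. This is implicit in the original statements, which divide by $\|U_0\|$ (see also Remark 3.3). Under $H_0$, formula (2.3) gives
$$U_0=\langle C_2,\Delta\rangle C_1,\qquad V_0=\frac{C_2}{\langle C_2,\Delta\rangle},\qquad C=U_0\tilde\otimes V_0 . \tag{2.7}$$
Together with Theorem 2.1, this shows that $D_0=0$ if and only if $C$ is separable.

## 3 The estimator and its asymptotic properties

Let $X_1,\dots,X_N$ be independent copies of $X$, and set
$$\widehat C_N=\frac1N\sum_{i=1}^N(X_i-\overline X)\otimes_o(X_i-\overline X),\qquad \widehat U_N=T_2(\widehat C_N,\Delta).$$
The test statistic of Bagchi and Dette (2020) is $\widehat D_N=d(\widehat C_N,\widehat U_N)$.

By Lemma A.1, $G_N=\sqrt N(\widehat C_N-C)$ converges in distribution to a centered Gaussian element $\mathcal G$ of $S_2(H)$ with covariance operator $\Gamma=\lim_{N\to\infty}\operatorname{Var}(\sqrt N\widehat C_N)$. Since $\widehat U_N=U_0+N^{-1/2}T_2(G_N,\Delta)$, Slutsky's lemma gives
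$$(G_N,\widehat U_N)\xrightarrow{d}(\mathcal G,U_0). \tag{3.1}$$
In particular $\mathbb P(\widehat U_N=0)\to0$. We may therefore define $\widehat D_N$ arbitrarily on this event and work on its complement.

Consider the non-random bounded linear map
$$L:S_2(H)\to S_2(H),\qquad LK=K-T_2(K,\Delta)\tilde\otimes V_0 .$$
As $L\widehat C_N=\widehat C_N-\widehat U_N\tilde\otimes V_0$, the invariance (2.5) yields the identity on which both proofs rest:
$$\boxed{\ \widehat D_N=d(L\widehat C_N,\widehat U_N).\ } \tag{3.2}$$

### 3.1 Convergence in distribution

We begin with the null hypothesis.

**Theorem 3.1.** *If $\mathbb E\|X\|^4<\infty$ and $C=C_1\tilde\otimes C_2$, then*
$$
\begin{aligned}
N\widehat D_N\xrightarrow{d}\ &\Big\|\mathcal G-\frac{T_2(\mathcal G,\Delta)\tilde\otimes T_1(C,U_0)}{\|U_0\|^2}\Big\|^2-\frac{\|T_1(\mathcal G,U_0)-T_1(C,T_2(\mathcal G,\Delta))\|^2}{\|U_0\|^2}\\[4pt]
=\ &\Big\|\mathcal G-\frac{T_2(\mathcal G,\Delta)\tilde\otimes C_2}{\langle C_2,\Delta\rangle}\Big\|^2-\Big\|\frac{T_1(\mathcal G,C_1)}{\|C_1\|}-\frac{\langle C_1,T_2(\mathcal G,\Delta)\rangle\,C_2}{\langle C_2,\Delta\rangle\|C_1\|}\Big\|^2 .
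\end{aligned} \tag{3.3}
$$

*Proof.* By (2.7) we have $LC=0$, so $\sqrt N\,L\widehat C_N=LG_N$. Hence (3.2), (3.1) and the continuous mapping theorem give
$$N\widehat D_N=d(LG_N,\widehat U_N)\xrightarrow{d}d(L\mathcal G,U_0)=\|L\mathcal G\|^2-\frac{\|T_1(L\mathcal G,U_0)\|^2}{\|U_0\|^2}. \tag{3.4}$$
This is the first line of (3.3), because by (2.3) and $C=U_0\tilde\otimes V_0$,
$$T_1(L\mathcal G,U_0)=T_1(\mathcal G,U_0)-\langle U_0,T_2(\mathcal G,\Delta)\rangle V_0=T_1(\mathcal G,U_0)-T_1(C,T_2(\mathcal G,\Delta)).$$
Inserting the values (2.7) of $U_0$ and $V_0$ gives the second line. $\square$

The same identity covers an arbitrary covariance operator.

**Theorem 3.2.** *If $\mathbb E\|X\|^4<\infty$, then*
$$\sqrt N(\widehat D_N-D_0)\xrightarrow{d}\mathcal N(0,\nu^2),\qquad \nu^2=4\langle\Gamma(A-B),A-B\rangle,$$
*where*
$$A=C-\frac{U_0\tilde\otimes T_1(C,U_0)}{\|U_0\|^2},\qquad
B=\frac1{\|U_0\|^2}\Big[T_2(C,T_1(C,U_0))-\frac{\|T_1(C,U_0)\|^2}{\|U_0\|^2}\,U_0\Big]\tilde\otimes\Delta .$$

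*Proof.* Note that $A=C-U_0\tilde\otimes V_0=LC$. Theorem 2.1 and (2.3) therefore give
$$\|A\|^2=D_0,\qquad T_1(A,U_0)=0,\qquad B=T_2(A,V_0)\tilde\otimes\Delta .$$
The pair $(L\widehat C_N,\widehat U_N)$ differs from $(A,U_0)$ by $O_{\mathbb P}(N^{-1/2})$. Since $T_1$ is bounded and bilinear, $T_1(L\widehat C_N,\widehat U_N)=O_{\mathbb P}(N^{-1/2})$. Thus (3.2) and (2.4) yield
$$\widehat D_N=\|A+N^{-1/2}LG_N\|^2+O_{\mathbb P}(N^{-1})=D_0+2N^{-1/2}\langle A,LG_N\rangle+O_{\mathbb P}(N^{-1}).$$
Consequently $\sqrt N(\widehat D_N-D_0)\xrightarrow{d}2\langle A,L\mathcal G\rangle$. Two applications of (2.2) show that
$$\langle A,L\mathcal G\rangle=\langle A,\mathcal G\rangle-\langle T_2(A,V_0),T_2(\mathcal G,\Delta)\rangle=\langle A-B,\mathcal G\rangle ,$$
so the limit is centered normal with variance $\nu^2$. $\square$

Under $H_0$ we have $A=0$, hence $B=0$ and $\nu^2=0$. Otherwise $\widehat D_N\to D_0>0$ in probability, so the test which rejects for large values of $N\widehat D_N$ is consistent.

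**Remark 3.1.** The approach of Dette et al. (2025) would start from $\widehat D_N=\|\widehat C_N-F(\widehat C_N)\|^2$, where
$$F(K)=\frac{T_2(K,\Delta)\tilde\otimes T_1(K,T_2(K,\Delta))}{\|T_2(K,\Delta)\|^2}$$
is a cubic map divided by a quadratic one. To reach (3.3) in this way, one shows that $F$ is differentiable, applies the functional delta method, computes the derivative and reduces the resulting norm. None of these steps occurs above. The second factor in $F$ is replaced by its population value $V_0$, which by (2.5) causes no error in $d$, and the first equality in (3.4) holds at every sample size.

In Theorem 3.2, freezing this factor is an instance of the envelope principle: the variation of a minimizer has no first order effect on the minimum. For least squares problems this is familiar from variable projection [see Golub and Pereyra (1973)].

**Remark 3.2.** The data enter the proofs only through (3.1). Suppose that $C$ is separable and that some estimator satisfies $r_N(\widehat C_N-C)\xrightarrow{d}\mathcal Z$ in $S_2(H)$, with $r_N\to\infty$. Then the proof of Theorem 3.1 gives $r_N^2\widehat D_N\xrightarrow{d}d(L\mathcal Z,U_0)$. The limit $\mathcal Z$ need be neither centered nor Gaussian, so dependent data and local alternatives are covered whenever such a convergence is available.

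**Remark 3.3.** The condition $U_0\ne0$ is stated explicitly in Dette et al. (2025, condition (2.6)). It does not follow from $C\ne0$, and it cannot be removed.

For example, let $X$ be a $2\times2$ matrix of independent standard normal variables, so that $C=I\tilde\otimes I$, and let $\Delta=\operatorname{diag}(1,-1)$. Then $U_0=0$. The off-diagonal entry of $T_2(X\otimes_oX,\Delta)=X\Delta X^\top$ has variance $2$. By Lemma A.1, so does that of the Gaussian matrix $M=T_2(\mathcal G,\Delta)$, which is therefore almost surely not a multiple of $I$. As $d$ is invariant under rescaling of its second argument,
$$\widehat D_N=d(\widehat C_N,T_2(G_N,\Delta))\xrightarrow{d}d(C,M),$$
and this limit is almost surely positive by Theorem 2.1. Hence $N\widehat D_N\to\infty$ in probability, although $H_0$ holds.

## A A technical result and its proof

The weak convergence in the next lemma is due to Dauxois et al. (1982), from whom Bagchi and Dette (2020) quote it. For completeness we deduce it from the classical central limit theorem [see Bosq (2000), Theorem 2.7]: if $Z_1,Z_2,\dots$ are independent, identically distributed, centered elements of a separable Hilbert space with $\mathbb E\|Z_1\|^2<\infty$, then $N^{-1/2}\sum_{i\le N}Z_i$ converges in distribution to a centered Gaussian element with covariance operator $\operatorname{Var}(Z_1)$.

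**Lemma A.1.** *Let $\mathbb E\|X\|^4<\infty$, $Y_i=X_i-\mathbb EX$ and $\Gamma=\operatorname{Var}(Y_1\otimes_oY_1)$. Then $G_N$ converges in distribution in $S_2(H)$ to a centered Gaussian element with covariance operator $\Gamma$, and $\operatorname{Var}(\sqrt N\widehat C_N)\to\Gamma$ in trace norm.*

*Proof.* Write $G_N=S_N-R_N$, where
$$S_N=\frac1{\sqrt N}\sum_{i=1}^N(Y_i\otimes_oY_i-C),\qquad R_N=\sqrt N\;\overline Y\otimes_o\overline Y .$$
Since $\|Y_1\otimes_oY_1\|^2=\|Y_1\|^4$, the central limit theorem applies to $S_N$. Furthermore,
$$\mathbb E\|R_N\|^2=\frac1{N^3}\sum_{i,j,k,l}\mathbb E\big[\langle Y_i,Y_j\rangle\langle Y_k,Y_l\rangle\big]\le\frac3N\,\mathbb E\|Y_1\|^4 .$$
Indeed, a term vanishes if some index occurs exactly once. At most $3N^2$ terms remain, and each is bounded by $\mathbb E\|Y_1\|^4$ by Hölder's inequality. Slutsky's lemma now gives the first assertion.

For the second, note that $\operatorname{Var}(S_N)=\Gamma$ and $\mathbb E\|S_N\|^2=\operatorname{tr}\Gamma$ for every $N$. The trace norm of $f\otimes_og$ is $\|f\|\|g\|$. By the Cauchy–Schwarz inequality, the trace norm of $\operatorname{Var}(S_N-R_N)-\Gamma$ is therefore at most
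$$\mathbb E\|R_N\|^2+2\big(\operatorname{tr}\Gamma\cdot\mathbb E\|R_N\|^2\big)^{1/2},$$
which tends to zero. $\square$
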